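\documentclass[notitlepage,secnumarabic,twocolumn,tightenlines,nobibnotes,aps,prl]{revtex4-2}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\hat{U}}
\newcommand{\A}{\hat{A}}
\newcommand{\Ham}{\hat{H}}
\newcommand{\Dy}{\hat{P}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{Quantum Optimal Control via Linear Programming:\\
An Elementary Proof of a Theorem of Marecek and Vala}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Marecek and Vala states that $\epsilon$-optimal controls of a
finite-dimensional quantum system can be extracted from a convex optimisation
problem built from finitely many terms of the Magnus expansion. We give a short,
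self-contained proof for feasible, polynomially representable problems with a
fixed horizon and bounded variables. One elementary inequality controls the
discretisation, the convex problem is a linear program, and the control is read
off by following positive entries of its solution. No condition for the
convergence of the Magnus series is needed. Terminal and integral constraints,
if present, are met within $\epsilon$. For each fixed problem, the same argument
also gives a linear program of size polynomial in $1/\epsilon$.
\end{abstract}

\maketitle

\section{Introduction}

Shaped pulses are a basic tool of quantum technology. In magnetic resonance,
they transfer coherence between spins \cite{khaneja}. In Chemistry, they select
the products of a reaction \cite{rabitz}. In quantum computing, they suppress
leakage during a gate \cite{motzoi}. The search for the best pulse is not
convex, and local methods may stall short of the optimum \cite{pechen}.

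Marecek and Vala \cite[Theorem 6]{MV} showed that a convex problem nevertheless
yields controls arbitrarily close to optimal. Their proof combines the
convergence theorem of Moan and Niesen \cite{moan} for the Magnus expansion
\cite{magnus,blanes}, a discretisation of time, the convergence of semidefinite
relaxations in non-commutative polynomial optimisation \cite{pironio}, and the
extraction of minimisers by the Gelfand--Naimark--Segal construction
\cite{klep}.

In this paper, we prove the theorem without any of these three results.
We round the state to a grid after every time step. Controls then become walks
in a finite graph, and the best walk is found by a linear program. The only
analysis required is a comparison of walks with trajectories, for which one
inequality serves in both directions. The theorem of \cite{MV} leaves the convex
problem unspecified. Ours differs from the semidefinite relaxation used in the
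original proof, about which we make no claim.

Related work falls into three groups.
(i) Polynomial optimisation has been developed further for quantum control.
Bondar et al.\ \cite{bondar} and Balada Gaggioli et al.\ \cite{gaggioli} use
commuting variables and a parametrised pulse, and rely on the moment hierarchy
or on homotopy continuation. Naceur and Balada Gaggioli \cite{naceur} use moment
relaxations to certify bounds on the optimum.
(ii) Dynamic programming on a grid was applied to spin systems by Sridharan and
James \cite{sridharan}, who prove convergence through viscosity solutions. This
is the closest method to ours within quantum control. Shortest-path
discretisations \cite{gruene} and linear programs over occupation measures
\cite{manne,lasserre} are classical.
(iii) Euler's scheme for non-convex differential inclusions was analysed by
Grammel \cite{grammel} and, with a better rate than ours, by Sandberg
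\cite{sandberg}; see \cite{beyn,rieger} for state grids and relaxed constraints.
Our Proposition~\ref{prop:walks} is an estimate of this known type, and we prove
it by the extremal shift of Krasovskii and Subbotin \cite{krasovskii}.
Our contribution is to show that these elementary ideas give the whole theorem.

\section{The Problem}

Fix Hermitian $N\times N$ matrices $\Ham_j$, a horizon $T>0$, and an initial
unitary $\U(0)$. Real controls $u_j(t)$ determine the evolution
\begin{align}
\label{eq:schroedinger}
\partial_t\U(t)=\A(t)\U(t),\qquad
\A(t)=\sum_j u_j(t)\,\Ham_j/i\hbar .
\end{align}
The task is to minimise a functional $J(\U,\{u_j\})$ over the controls in a set
$\Upsilon$. As in \cite{MV}, both $J$ and $\Upsilon$ are polynomially
representable. That is, they can be described with auxiliary scalar and matrix
variables, polynomials, and positive-semidefinite constraints. A target $\U^*$
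enters through the coefficients of these polynomials.

\section{Notation and Definitions}

Representability in continuous time and $\epsilon$-optimality are used
informally in \cite{MV}, so we begin by fixing their meaning.

Let $x\in\RR^D$ list the auxiliary variables and, as one block, the real and
imaginary parts of the entries of $\U$. Let $v(t)\in\RR^n$ be a measurable
\emph{input}. The derivative of each auxiliary variable is a polynomial in $v$
and the preceding coordinates. Auxiliary variables can thus be constants, time
itself, integrals, or iterated integrals. The controls $u_j$ are polynomials in
$v$ and the coordinates preceding $\U$; usually they are just entries of $v$.
Together with \eqref{eq:schroedinger}, this gives a polynomial system
$\dot x=f(x,v)$. We allow these polynomials to change at the multiples of
$T/K_0$, for a fixed integer $K_0$, and omit this from the notation.

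A problem is \emph{polynomially representable} if it can be written as
\begin{align}
\label{eq:problem}
J^*=\inf\;& p(x(T))\\
\text{s.t. }& \dot x=f(x,v),\quad x(0)\in S,\quad v(t)\in C,\notag\\
& Q(x(T))\succeq 0.\notag
\end{align}
Here $p$ is a real polynomial, $Q$ is a Hermitian matrix of polynomials, and $S$
and $C$ are closed semialgebraic sets, with the block $\U$ equal to $\U(0)$
throughout $S$. Neither set need be convex. Several constraints, including
equations, are merged into a block-diagonal $Q$. The Supplementary Material puts
the functionals and constraints of \cite{MV} into this form.

A \emph{trajectory} is a solution of the second line of \eqref{eq:problem}. We
call it, and its control, \emph{$\epsilon$-optimal} if
\begin{align}
\label{eq:epsopt}
p(x(T))\le J^*+\epsilon,\qquad Q(x(T))\succeq-\epsilon I .
\end{align}
The infimum $J^*$ is taken over all measurable inputs, and \eqref{eq:epsopt}
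refers to the exact dynamics. Corollary~\ref{cor:exact} disposes of the
tolerance when $Q$ only represents a continuous objective. The Supplementary
Material explains why a tolerance is needed for terminal constraints.

\begin{assumption}[Feasibility and boundedness]
\label{ass}
Problem \eqref{eq:problem} is feasible, and $S$ and $C$ are bounded.
\end{assumption}

This is all that we retain of the two assumptions of \cite{MV}. The first of
them requires an optimal control with $\int_0^T\|\A\|\,dt<\pi$, and so gives
feasibility. The second, the Archimedean condition, is an algebraic certificate
that the variables are bounded. (The Supplementary Material covers bounds that
hold only after time is discretised.)

Since $\U(t)$ is unitary, we can bound the coordinates of $x$ one after another.
All trajectories therefore stay in a cube $X=[-R,R]^D$. Choose $L\ge1$ such that
$p$ and $Q$ are $L$-Lipschitz on $X$ and, on $X\times C$,
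\begin{align}
\label{eq:L}
|f(x,v)|&\le L,\\
|f(x,v)-f(x',v')|&\le L\,(|x-x'|+|v-v'|).\notag
\end{align}
We use the Euclidean norm for vectors and the operator norm for matrices. The
next two sections use only these bounds, so they apply whether or not $x$
contains a block $\U$.

\section{Our Approach}

Divide $[0,T]$ into $K$ slices of length $h=T/K\le1$, where $K$ is a multiple of
$K_0$. An \emph{$h$-net} of a set is a finite subset that comes within distance
$h$ of each of its points. Fix $h$-nets $S_h$ of $S$ and $C_h$ of $C$, and an
$h^2$-net $Y$ of $X$ that contains $S_h$.

For $y\in\RR^D$, obtain $[y]$ by clipping each coordinate to $[-R,R]$ and then
moving to a nearest point of $Y$. Clipping does not increase the distance to
any point of $X$, so
\begin{align}
\label{eq:round}
|[y]-x|\le|y-x|+h^2\qquad(x\in X).
\end{align}
Put $\Phi(y,v)=[y+hf(y,v)]$. A \emph{walk} consists of a point $y_0\in S_h$,
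labels $v_0,\dots,v_{K-1}\in C_h$, and the points $y_{k+1}=\Phi(y_k,v_k)$.

\begin{proposition}
\label{prop:walks}
Under Assumption~\ref{ass}, let $\delta=e^{6L^2T}\sqrt h$.
(i) For every walk, the trajectory with $x(0)=y_0$ and $v(t)=v_k$ on
$[kh,(k+1)h)$ satisfies $|y_K-x(T)|\le\delta$.
(ii) For every trajectory, there is a walk with $|y_K-x(T)|\le\delta$.
\end{proposition}

\begin{proof}
Write $e_k=y_k-x(kh)$, and let $g_k$ be the mean of $f(y_k,v(t))$ over
$[kh,(k+1)h)$. In both parts, we arrange that $|e_0|\le h$ and that, for each
$k$, some $w_k\in C$ with $|v_k-w_k|\le h$ satisfies
\begin{align}
\label{eq:shift}
\langle e_k,d_k\rangle\le0,\quad\text{where } d_k=f(y_k,w_k)-g_k .
\end{align}
In (i), take $w_k=v_k$, so that $d_k=0$. In (ii), build the walk step by step,
starting from a point $y_0\in S_h$ within $h$ of $x(0)$. Given $y_k$, pick a
time $s$ in the slice at which $\langle e_k,f(y_k,v(s))\rangle$ is at most its
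mean over the slice. Take $w_k=v(s)$, and take $v_k\in C_h$ within $h$ of it.

On the slice, $|x(t)-y_k|\le|e_k|+Lh$. The increment of $x$ hence differs from
$hg_k$ by at most $Lh(|e_k|+Lh)$. Replacing $v_k$ by $w_k$ changes the step of
the walk, before rounding, by at most $Lh^2$. With \eqref{eq:round}, we get
\begin{align}
\label{eq:key}
|e_{k+1}|\le|e_k+hd_k|+Lh|e_k|+L^2h^2+Lh^2+h^2 .
\end{align}
Let $E\ge\max(|e_k|,\sqrt h)$. By \eqref{eq:shift} and $|d_k|\le2L$,
\begin{align*}
|e_k+hd_k|^2\le E^2+4L^2h^2\le E^2(1+2L^2h)^2 .
\end{align*}
Each of the other four terms in \eqref{eq:key} is at most $L^2hE$, because
$h\le E$ and $L\ge1$. Thus $|e_{k+1}|\le(1+6L^2h)E$. By induction,
$|e_k|\le(1+6L^2h)^k\sqrt h\le\delta$ for all $k\le K$.
\end{proof}

\section{The Constructive Argument}

Given $\epsilon>0$, choose $K$ so large that $L\delta\le\epsilon/2$, and let
\begin{align*}
F=\{y\in Y:\ Q(y)\succeq-\tfrac{\epsilon}{2}I\}.
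\end{align*}
We send a unit of mass along walks from $S_h$ to $F$. Let $\nu_k(y)$ be the mass
at $y\in Y$ after $k$ steps, and let $\mu_k(y,v)\ge0$ be the part of it that
leaves with label $v\in C_h$. This gives the linear program
\begin{align}
\label{eq:LP}
\min_{\mu\ge0,\,\nu}\;&\sum_{y}p(y)\,\nu_K(y)\\
\text{s.t. }&\nu_k(y)=\sum_{v}\mu_k(y,v),\notag\\
&\nu_{k+1}(y')=\sum_{(y,v):\,\Phi(y,v)=y'}\mu_k(y,v),\notag\\
&\sum_y\nu_0(y)=1,\notag\\
&\nu_0=0\text{ outside }S_h,\quad\nu_K=0\text{ outside }F,\notag
\end{align}
where $0\le k<K$ and $y,y'\in Y$. Writing it down requires only the values of
$f$, $p$, and $Q$ on the nets.

\begin{proposition}
\label{prop:LP}
Under Assumption~\ref{ass}, the program \eqref{eq:LP} has an optimal solution,
and its value $\gamma$ is at most $J^*+\epsilon/2$. From any optimal solution,
the initial point and piecewise-constant input of an $\epsilon$-optimal
trajectory can be extracted by finitely many comparisons.
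\end{proposition}

\begin{proof}
Take a feasible trajectory and its walk from
Proposition~\ref{prop:walks}(ii). Then $y_K\in F$ and
$p(y_K)\le p(x(T))+\epsilon/2$. A unit mass on this walk is feasible for
\eqref{eq:LP}, so $\gamma\le J^*+\epsilon/2$. In any feasible solution, each
$\mu_k$ and $\nu_k$ is a probability distribution. The feasible set is thus
compact, and the minimum is attained.

Now take an optimal solution. Let $y_K$ minimise $p$ on the support of $\nu_K$.
Then $y_K\in F$ and $p(y_K)\le\gamma$. Whenever $\nu_{k+1}(y_{k+1})>0$, there is
a pair $(y_k,v_k)$ with $\Phi(y_k,v_k)=y_{k+1}$ and $\mu_k(y_k,v_k)>0$, and
hence $\nu_k(y_k)>0$. Going backwards in this way, we arrive at $y_0\in S_h$ and
obtain a walk. By Proposition~\ref{prop:walks}(i), its trajectory satisfies
$p(x(T))\le\gamma+\epsilon/2\le J^*+\epsilon$ and $Q(x(T))\succeq-\epsilon I$.
\end{proof}

\section{Main Result}

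Proposition~\ref{prop:LP} already extracts an $\epsilon$-optimal control from a
convex problem. The theorem of \cite{MV} says in addition that finitely many
terms of the Magnus expansion suffice to build such a problem.

Define the Dyson terms by $\Dy_0=I$ and
$\Dy_k(t)=\int_0^t\A(s)\Dy_{k-1}(s)\,ds$. The Magnus terms $\Omega_k$ can be
defined \cite{blanes} by the identity of formal power series
\begin{align}
\label{eq:magnus}
\exp\sum_{k\ge1}\lambda^k\Omega_k=\sum_{k\ge0}\lambda^k\Dy_k .
\end{align}
To turn $\exp(\Omega_1+\dots+\Omega_m)\,\U(0)$ into a polynomial, we expand the
exponential and keep the terms of degree at most $m$ in $\A$. By
\eqref{eq:magnus}, the result is
\begin{align*}
\U_m=(I+\Dy_1+\dots+\Dy_m)\,\U(0).
\end{align*}
The \emph{$m$-term problem} is \eqref{eq:problem} with $\U_m$ substituted for
$\U$, and with the entries of $\Dy_1,\dots,\Dy_m$ as coordinates in place of the
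block $\U$. These entries are iterated integrals, so the $m$-term problem again
has the form \eqref{eq:problem}, with bounded trajectories.

\begin{theorem}[Marecek and Vala \cite{MV}]
\label{thm:main}
Consider a polynomially representable problem that satisfies
Assumption~\ref{ass}, with any initial state and any target. For every
$\underline m$ and every $\epsilon>0$, there are $m(\epsilon)\ge\underline m$
and a solvable linear program, built from the $m(\epsilon)$-term problem, with
the following property. From any of its optimal solutions, a Blum--Shub--Smale
machine \cite{bss} extracts a control that is $\epsilon$-optimal for the
original problem, in the sense of \eqref{eq:epsopt}.
\end{theorem}

\begin{proof}
Let $\alpha$ bound $\|\A(t)\|$ on all trajectories. Iterating
$\U(t)=\U(0)+\int_0^t\A\U\,ds$ writes $\U-\U_m$ as an $(m+1)$-fold time-ordered
integral of $\A(t_1)\cdots\A(t_{m+1})\U(t_{m+1})$. Hence
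\begin{align*}
\|\U(t)-\U_m(t)\|\le\frac{(\alpha T)^{m+1}}{(m+1)!}\longrightarrow0 .
\end{align*}
The coordinates before $\U$ are unaffected by the substitution. Each later
coordinate is an integral of a polynomial in bounded, uniformly convergent
quantities, so it also converges, uniformly in time, initial point, and input.
Choose $m=m(\epsilon)\ge\underline m$ such that the substitution changes the
terminal values of $p$ and $Q$ by at most $\epsilon/3$ on every trajectory.

Replace $Q$ by $Q+\frac{\epsilon}{3}I$ in the $m$-term problem. This problem is
feasible, with infimum at most $J^*+\epsilon/3$. Apply
Proposition~\ref{prop:LP} to it with accuracy $\epsilon/3$. The extracted
control gives $p\le J^*+2\epsilon/3$ and $Q\succeq-\frac{2\epsilon}{3}I$ under
the $m$-term dynamics. It therefore satisfies \eqref{eq:epsopt} under the exact
dynamics.
\end{proof}

The identity \eqref{eq:magnus} was used only degree by degree, which is why the
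Magnus series need not converge. Nor did we need the target to lie in the
expanded reachable set of \cite{MV}.

For objectives such as fidelity and trace distance, the matrix $Q$ serves only
to represent $J$. Precisely, $x=(x',z)$, where the constants $z$ range freely
over a compact set $Z$ and do not enter $f$, and $J=\phi(x'(T))$ with
\begin{align}
\label{eq:phi}
\phi(x')=\min\{p(x',z):\ z\in Z,\ Q(x',z)\succeq0\}.
\end{align}
The set $\Upsilon$ is then described by $S$ and $C$ alone.

\begin{coro}
\label{cor:exact}
In this setting, let Assumption~\ref{ass} hold, and let $\phi$ be finite and
continuous on the closure $W$ of the set of terminal values $x'(T)$. For every
$\epsilon>0$, Theorem~\ref{thm:main} with a small enough error $\epsilon'$
yields a control that lies in $\Upsilon$ and has $J\le J^*+\epsilon$.
\end{coro}

\begin{proof}
There is $\epsilon'\in(0,\epsilon/2]$ such that, on $W\times Z$, the inequality
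$Q\succeq-\epsilon'I$ implies $\phi\le p+\epsilon/2$. Otherwise, compactness
would give a point with $Q\succeq0$ and $\phi\ge p+\epsilon/2$, contrary to
\eqref{eq:phi}. An $\epsilon'$-optimal control then has
$J\le J^*+\epsilon'+\epsilon/2\le J^*+\epsilon$.
\end{proof}

\section{Conclusions}

The theorem of Marecek and Vala follows from the estimate \eqref{eq:key},
conservation of mass in \eqref{eq:LP}, and the remainder of the Dyson series.
The argument is also quantitative. Applied without truncation to a fixed
problem satisfying Assumption~\ref{ass}, it gives a linear program with
$O(\epsilon^{-(4D+2n+2)})$ variables. Since $D\ge2N^2$, this is a theoretical
guarantee, and we do not propose the program as a practical solver.

\clearpage
\appendix
\onecolumngrid
\section{Supplementary Material}

Nothing below is used in the proofs above. We describe the scope of the form
\eqref{eq:problem} and the cost of the construction.

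\subsection{Functionals and Constraints}

\paragraph{State-related terms}
For a fixed density matrix $\rho_0$, the entries of
$\rho=\U(T)\rho_0\U(T)^\dagger$ are polynomials in $x(T)$. The trace distance
and the fidelity to a target $\rho^*$ have the standard representations (see
\cite{watrous} for the second)
\begin{align*}
\tfrac12\tr|\rho-\rho^*|
 &=\min\left\{\tfrac12\tr z:\ z\succeq\rho-\rho^*,\ z\succeq\rho^*-\rho\right\},\\
-\tr\sqrt{\sqrt{\rho^*}\,\rho\,\sqrt{\rho^*}}
 &=\min\left\{-\mathrm{Re}\,\tr z:\
 \begin{pmatrix}\rho&z\\ z^\dagger&\rho^*\end{pmatrix}\succeq0\right\}.
\end{align*}
In both, the entries of $z$ may be restricted to the unit disc. Both functions
are continuous, so Corollary~\ref{cor:exact} applies. It also applies to
functionals derived from the Frobenius norm, since the $r$th root of a
non-negative polynomial $q$ is represented by $z\ge0$ and $z^r=q$. Taking the
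formal logarithm in \eqref{eq:magnus} shows that $\Omega_k$ is a polynomial in
$\Dy_1,\dots,\Dy_k$. Proposition~\ref{prop:LP} therefore covers representable
functionals of $\Omega_1(T)+\dots+\Omega_m(T)$ too, which are the objectives of
the truncated problems in \cite{MV}.

\paragraph{Control-related terms}
For weights $c_j>0$, the energy $\int\sum_jc_ju_j^2\,dt$ is an auxiliary
variable. The length is the least value of $\int s\,dt$ over an extra input
$s\ge0$ with $s^2\ge\sum_jc_ju_j^2$. The area is the least value of
$\int\sum_jc_js_j\,dt$ over extra inputs $s_j\ge\pm u_j$. When the $u_j$ are
entries of $v$, these inequalities are part of the definition of $C$, and the
extracted input satisfies them exactly.

\paragraph{Constraints}
Bounds on amplitudes, finite sets of allowed values, and a drift $u_0=1$ are
conditions on $C$. If a pulse is constant on each of $K_0$ equal intervals, or
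is a polynomial of fixed degree, its coefficients are constant auxiliary
variables. An arbitrary compact semialgebraic constraint on them, which may
couple different times, is then a condition on $S$. All of these constraints
hold exactly. Budgets on integrals and bounds on the terminal fidelity belong
to $Q$, and hold within $\epsilon$. The value of $\U$ at a multiple of $T/K_0$
is stored by auxiliary variables with derivative $\A\U$ up to that time and zero
afterwards. A path constraint $G(x(t),v(t))\succeq0$ becomes
$\int\|G-BB^\dagger\|_F^2\,dt\le0$, with a bounded matrix input $B$, and its
tolerance is in the mean square.

\subsection{Unbounded Amplitudes}

An energy budget bounds the variables of each time-discretised problem without
bounding $C$. The existence statement of Theorem~\ref{thm:main} extends to such
cases. Suppose that \eqref{eq:problem} has an optimal trajectory, as assumed in
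\cite{MV}, along which each monomial in $v$ that occurs in $f$ is integrable.
Let $v^M(t)$ equal $v(t)$ where $|v(t)|\le M$, and a fixed point of $C$
elsewhere. As $M\to\infty$, these monomials converge in $L^1$, by dominated
convergence. The coordinates of $x$ then converge uniformly, one after another.
For the block $\U$, this follows from
\begin{align*}
\|\U^M(t)-\U(t)\|\le\int_0^T\|\A^M-\A\|\,ds,
\end{align*}
which is obtained by differentiating $\U^\dagger\U^M$. Now intersect $S$ and $C$
with balls of radius $M$, and replace $Q$ by $Q+\frac{\epsilon}{2}I$. For large
$M$, the new problem satisfies Assumption~\ref{ass} and has infimum at most
$J^*+\epsilon/2$. An $\epsilon/2$-optimal control for it is $\epsilon$-optimal
for the original problem. This argument gives no bound on $M$, and we claim no
rate in this case.

\section{Computability and Convergence Rates}

\paragraph{Size and run-time}
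Fix a problem satisfying Assumption~\ref{ass}, and apply
Proposition~\ref{prop:LP} directly. Valid constants $R$ and $L$ are obtained by
bounding polynomials and their derivatives monomial by monomial. We may take
$K=O(\epsilon^{-2})$, $|Y|=O(h^{-2D})$, and $|C_h|=O(h^{-n})$. The program
\eqref{eq:LP} then has
\begin{align*}
O(K\,|Y|\,|C_h|)=O\big(\epsilon^{-(4D+2n+2)}\big)
\end{align*}
variables, where the constant depends on the problem and is exponential in
$L^2T$. Given the nets, the map $\Phi$ is computed by arithmetic and
comparisons, and membership in $F$ is decided from the signs of principal
minors. To solve \eqref{eq:LP}, mark the points that walks reach after
$k=0,1,\dots,K$ steps, keeping one predecessor for each. Put unit mass on a walk
whose endpoint minimises $p$ among the points of $F$ marked at step $K$. The
proof of Proposition~\ref{prop:LP} shows that this is optimal. Given the nets, a
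Blum--Shub--Smale machine thus builds the program, solves it, and extracts the
control in time polynomial in $1/\epsilon$.

\paragraph{The nets}
The nets $S_h$ and $C_h$ depend only on $S$, $C$, and $h$. They exist by
compactness, and are explicit for boxes, balls, and finite sets. Suppose instead
that $C$ is known only as the part of a cube where $G(v)\succeq0$, for an
$L'$-Lipschitz matrix polynomial $G$. Take a grid that is an $h$-net of the
cube, and let $C_h$ consist of its points with $G\succeq-L'hI$. Every point of
$C$ is within $h$ of $C_h$. With $R$, $L$, and $\alpha$ chosen for the whole
cube, the proofs of Propositions~\ref{prop:walks} and~\ref{prop:LP} and of
Theorem~\ref{thm:main} are unchanged, except that the extracted input satisfies
$G(v(t))\succeq-L'hI$ in place of $v(t)\in C$. The auxiliary coordinates of $S$
are treated in the same way.

\paragraph{The tolerance}
Terminal constraints cannot in general be met exactly. Take
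$\A=-iu\sigma_z$, $|u|\le2$, $T=1$, and $\U(0)=I$, and require
$\U(1)=-i\sigma_z$. This problem is feasible and bounded, its data are rational,
and $\int_0^1\|\A\|\,dt\le2<\pi$. The constraint forces
$\int_0^1u\,dt=\pi/2$. On rational data, a Blum--Shub--Smale machine with
algebraic constants outputs only algebraic numbers. Any piecewise-constant
control that it returns has an algebraic integral, and so violates the
constraint.

\end{document}
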